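# The Sample Complexity of Joint Graph Inference from Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navarro, Wang, Marques, Uhler, and Segarra proposed to infer $K$ related graphs on $N$ nodes from signals whose covariances are unknown polynomials of those graphs. We determine how many signals this task requires. For identifiable bounded-degree graphs with bounded integer weights, and for every choice of well-conditioned power spectra, a single joint eigengap characterizes exact recovery up to a constant factor. A graph shared by $K\le\log N$ processes needs order $N^{2/K}\log N$ signals in the worst case, whatever the spectra, and this number suffices when the spectra are well spread. Pooling therefore changes the exponent of $N$, and three processes can reveal the graph from far fewer signals than nodes. If $r$ unidentified processes live on other graphs, the exponent becomes $2/(K-2r)$. Recovering all $K$ graphs costs order $KN^2\log N$, as much as separate inference, even if they differ in only four weights. With real weights, an $N^{2/K}$ lower bound also holds for approximate recovery and for random filters.

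## I. Introduction

Graph stationarity relates a network to data on its nodes through a weak assumption: the covariance of the data is some polynomial of the adjacency matrix. Since the polynomial is unknown, the graph must be read from the eigenvectors of the covariance [2], [3].

Navarro et al. [1] extended this approach to $K$ similar graphs, each observed through its own polynomial. They introduced a convex program, gave conditions for exact recovery from exact covariances, and bounded the finite-sample error when $K=o(\log N)$. Their analysis leaves open how many signals the best estimator needs and how much is saved by pooling the $K$ data sets.

We answer both questions. Each eigenvector of a shared graph carries $K$ powers, one per process, which form a point in $\mathbb R^K$. Two eigenvectors are hard to separate when their points are close, and $N$ points in a cube cannot be spaced more than about $N^{-1/K}$ apart per coordinate. We show that this obstruction occurs in sparse identifiable graphs and that, for integer weights, it is the only obstruction. The resulting rates, for error probability $1/N$ and $K\le\log N$, are as follows.

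| Target | Optimal total number of signals |
|---|---|
| A graph shared by all $K$ processes | $N^{2/K}\log N$ |
| A graph shared by all but $r\le K/4$ processes | $N^{2/(K-2r)}\log N$ |
| All $K$ graphs, even if nearly equal | $KN^2\log N$ |

Each lower bound holds for every choice of power spectra, and each upper bound is attained by suitable spectra.

**Related work.** The finite-sample guarantees we know of for this model [1]–[5] are upper bounds for specific estimators. They involve instance-dependent quantities, such as a least singular value in [1] or a restricted commutator norm in [3]. We know of no matching lower bound. For Gaussian Markov random fields the map from graph to covariance is known, and order $\log N$ samples suffice at bounded degree and fixed edge strength [6]; see [7] for the joint problem.

Joint diagonalization is well known to depend on distances between vectors of eigenvalues [8]–[11], and our eigengap is a sample-weighted version of that notion. Several processes were used for topology identification, under a different model, in [12]. The loss of $2r$ sources against $r$ corrupted ones is familiar from coding theory and secure estimation [13]. We also use estimation by pairwise tests [14], standard testing inequalities [15], and the kite graphs of De Castro, Espinasse, and Rochet [3].

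**Contributions.** We establish four results.

i) We prove lower bounds for all estimators and all spectra, for exact recovery (Theorem 1) and approximate recovery (Theorem 2).

ii) We construct an estimator that matches Theorem 1 without knowing the spectra. It requires identifiability but no condition number (Theorem 3).

iii) We derive the rates in the table (Theorem 4).

iv) We show that the program of [1], with the tolerance prescribed by its analysis, needs more than $N^3$ signals on every instance of our model (Proposition 1).

**Paper outline.** Section II states the problem. Section III gives the lower bounds, and Section IV gives the estimator and the optimal rates. Section V compares them with [1], and Section VI concludes. Three claims are proved in the appendix.

*Notation.* We write $[A,B]=AB-BA$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius, and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The canonical vectors are $e_i$, and logarithms are natural.

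### A. Fundamentals of identifiability

A graph is represented by its weighted adjacency matrix $S$, which is symmetric with zero diagonal. Suppose that $S$ has distinct eigenvalues and orthonormal eigenvectors $v_1,\dots,v_N$. By interpolation, the polynomials of $S$ are exactly the matrices $\sum_a c_av_av_a^\top$. These are also the matrices that commute with $S$.

Following [3], we call $S$ *identifiable* if every symmetric matrix with zero diagonal that commutes with $S$ is a multiple of $S$. Exact eigenvectors then determine $S$, up to scale, through a linear system. For one graph this is the most favorable case discussed in [1], in which the noiseless feasible set is a single point. Numerical evidence suggests that most unweighted graphs with distinct eigenvalues are identifiable [16].

## II. Problem statement

Let $\mathcal A_d$ be the set of identifiable graphs on $N$ nodes that have distinct eigenvalues, nonnegative integer weights with greatest common divisor one, and row sums at most $d$. The divisor condition fixes the scale.

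A *joint spectrum* is a matrix $P\in[1,2]^{N\times K}$. An *instance* with joint spectrum $P$ consists of graphs $S^{(1)},\dots,S^{(K)}$ and covariances

$$C^{(k)}=\sum_{a=1}^N P_{ak}\,v_a^{(k)}v_a^{(k)\top}.\tag{1}$$

Here $v^{(k)}_1,\dots,v^{(k)}_N$ are the eigenvectors of $S^{(k)}$ in an arbitrary order, and equal graphs use the same order. We observe $n_k$ signals from $\mathcal N(0,C^{(k)})$ for each $k$, all independent, and we set $n=\sum_kn_k$.

**Problem 1.** *Given signals from an instance with graphs in $\mathcal A_d$, solve one of the following tasks.*

*(Common recovery) Given $r<K/2$ and the promise that at least $K-r$ of the graphs equal some $S$, find $S$.*

*(Full recovery) Find all of $S^{(1)},\dots,S^{(K)}$.*

**Stationarity.** Model (1) is assumption (AS1) of [1] for well-conditioned covariances. For a shared graph, the covariances determine the rows of $P$, but the rows alone do not say which graph frequency each belongs to. The arbitrary order expresses that the polynomials are unrestricted.

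**Similarity among graphs.** Our lower bounds use equal or nearly equal graphs, so they apply to the similarity notions in assumption (AS2) of [1]. Our upper bound for common recovery allows the $r$ exceptional graphs to be arbitrary. Our upper bound for full recovery assumes no similarity.

To treat both tasks at once, set $J=K-2r$ for common recovery and $J=1$ for full recovery. Define the *joint eigengap*

$$\Gamma=\min_{\substack{\mathcal T\subseteq\{1,\dots,K\}\\|\mathcal T|=J}}\ \min_{a\ne b}\ \sum_{k\in\mathcal T}n_k(P_{ak}-P_{bk})^2.\tag{2}$$

## III. Lower bounds for arbitrary estimators

Rotating two eigenvectors with similar powers barely changes the data. In general, however, it destroys sparsity and the zero diagonal. We therefore build graphs in which exchanging two node labels mixes only two eigenvectors. The following lemma measures the effect of such an exchange.

**Lemma 1.** *Let $C=\sum_lc_lv_lv_l^\top$ with $c_l\in[1,2]$. Let $u=(e_i-e_j)/\sqrt2$, so that $\Pi=I-2uu^\top$ exchanges nodes $i$ and $j$. If $(u^\top v_a)^2+(u^\top v_b)^2\ge1-\theta$ for some $a\neq b$, then*

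$$\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,\Pi C\Pi)\big)\le\tfrac12(c_a-c_b)^2+2\theta.$$

*Proof.* Put $\mu_l=(u^\top v_l)^2$. The two covariances have equal determinants, so the divergence is

$$\tfrac12\big(\operatorname{tr}(\Pi C^{-1}\Pi C)-N\big)=2\big((u^\top Cu)(u^\top C^{-1}u)-1\big)=\sum_{l,l'}\mu_l\mu_{l'}\frac{(c_l-c_{l'})^2}{c_lc_{l'}}.$$

The terms with $l,l'\in\{a,b\}$ total at most $\frac12(c_a-c_b)^2$. The other terms have total weight at most $2\theta$, and each fraction is at most one. ∎

### A. Exact recovery

**Theorem 1.** *Let $N\ge5$ and $d\ge10$. Fix either task, any joint spectrum $P$, and any sample sizes. If some estimator, possibly depending on $P$, errs with probability at most $\eta$ on every instance of the task with joint spectrum $P$, then*

$$\Gamma\ge2\log\frac1{4\eta}.$$

*This holds even if only edge sets are requested and every graph is one of two known graphs that have maximum degree three and differ in four weights.*

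*Proof.* Let $h=N-4$. Take a path $1,2,\dots,h$ with unit weights and add four nodes $p,q,i,j$ with weights

$$A_{hp}=1,\quad A_{hq}=2,\quad A_{pi}=4,\quad A_{qi}=3,\quad A_{qj}=5,\quad A_{ij}=1.\tag{3}$$

The following claim is proved in the appendix.

**Claim 1.** *The graph $A$ belongs to $\mathcal A_{10}$, and $u=(e_i-e_j)/\sqrt2$ lies in the span of two of its eigenvectors.*

Let $\Pi$ exchange $i$ and $j$, and put $A'=\Pi A\Pi\in\mathcal A_{10}$. The two graphs differ only on the four pairs between $\{p,q\}$ and $\{i,j\}$. The pair $pi$ is an edge of $A$ but not of $A'$.

Let $\mathcal T,a,b$ attain the minimum in (2). Order the eigenvectors of $A$ so that $u\in\operatorname{span}(v_a,v_b)$, and order those of $A'$ as $\Pi v_1,\dots,\Pi v_N$. We define two instances. On $\mathcal T$, the first uses $A$ and the second uses $A'$. Outside $\mathcal T$ they agree:

- For common recovery, both use $A$ on $r$ indices and $A'$ on the other $r$ indices. Their common graphs are then $A$ and $A'$, respectively.
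- For full recovery, both use $A$.

In either case the correct answers differ. By Lemma 1 with $\theta=0$, the divergence between the two laws of the data is at most $\Gamma/2$. The Bretagnolle–Huber inequality [15] bounds the sum of the two error probabilities of any test below by $\frac12e^{-\mathrm{KL}}$. Hence $2\eta\ge\frac12e^{-\Gamma/2}$. ∎

### B. Approximate recovery and random filters

Theorem 1 hides only a few edges, and it assigns powers to frequencies adversarially. With real weights, either feature can be removed.

**Theorem 2.** *For every $N\ge10$ there is a finite family $\mathcal F$ of identifiable graphs with distinct eigenvalues, maximum degree at most four, at most $8N/5$ edges, and weights in $[1/2,3]$, with the following property. Suppose that all $K$ processes share a uniformly random member of $\mathcal F$ and that*

$$n\le N^{2/K}/104.$$

*1) For every $P$, the eigenvectors can be ordered so that every estimator misclassifies at least $N/10$ node pairs in expectation.*

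*2) Let the entries of $P$ be independent, uniform on $[1,2]$, and independent of the graph, with eigenvectors ordered by eigenvalue. Then every estimator returns a wrong edge set with probability at least $0.15$, even if it is given $P$.*

*Proof.* Let $m=\lfloor(N-1)/5\rfloor\ge N/10$. Take nodes $o_0,\dots,o_m$. For each $g=1,\dots,m$, add nodes $p_g,q_g,i_g,j_g$ and the eight edges

$$o_{g-1}p_g,\quad o_{g-1}q_g,\quad p_gq_g,\quad p_gi_g,\quad q_gj_g,\quad i_gj_g,\quad i_go_g,\quad j_go_g.\tag{4}$$

Attach the remaining nodes, at most four, as a path to $o_0$. There are $3m+N-1\le 8N/5$ edges. Put $u_g=(e_{i_g}-e_{j_g})/\sqrt2$.

**Claim 2.** *These edges can be given weights in $[1/2,3]$ so that the resulting graph $S$ is identifiable, has distinct eigenvalues, and has $2m$ different eigenvectors $v_{a_g},v_{b_g}$ satisfying $(u_g^\top v_{a_g})^2+(u_g^\top v_{b_g})^2\ge1-N^{-2}$.*

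For $\tau\in\{0,1\}^m$, obtain $S_\tau$ from $S$ by exchanging $i_g$ and $j_g$ whenever $\tau_g=1$, and permute the entries of the eigenvectors accordingly. These graphs form $\mathcal F$.

Call $g$ *hidden* if $|P_{a_gk}-P_{b_gk}|\le10N^{-1/K}$ for all $k$. Suppose that $\tau$ and $\tau'$ differ only at a hidden $g$. By Lemma 1, the corresponding laws of the data have divergence at most

$$n\,(50N^{-2/K}+2N^{-2})\le\tfrac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Each of the four pairs between $\{p_g,q_g\}$ and $\{i_g,j_g\}$ is an edge in exactly one of $S_\tau$ and $S_{\tau'}$. Averaging over $\tau$, any estimator misclassifies each of these pairs with probability at least $1/4$.

For 1), divide $[1,2]^K$ into $\nu^K\le N/2$ equal cubes, where $\nu=\lfloor(N/2)^{1/K}\rfloor\ge N^{1/K}/4$. Pair up the rows of $P$ within each cube. At most one row per cube remains, so there are at least $N/4\ge m$ disjoint pairs. Assign $m$ of them to the pairs $(v_{a_g},v_{b_g})$. Every $g$ is then hidden, and the expected number of errors is at least $m$.

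For 2), put $\delta=m^{-1/K}\le10N^{-1/K}$. Two independent uniform entries lie within $\delta$ of each other with probability at least $\delta$. Thus the indices $g$ are hidden independently, each with probability at least $1/m$. The error probability is at least $(1-e^{-1})/4>0.15$. ∎

In part 1), the expected number of errors is at least one sixteenth of the number of edges. Thresholding an estimated matrix at $1/4$ shows that its expected $\ell_1$ error, which is the loss used in [1], is also a constant fraction of $\|S\|_1$.

## IV. Optimal recovery and sample complexity

Matching Theorem 1 raises two difficulties. When $n\ll N$, the sample eigenvectors are unreliable. Moreover, identifiability is a qualitative property, and the linear system that determines the graph may be nearly singular. We avoid both difficulties by testing pairs of candidates and measuring their separation by the integer

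$$s(A,B)=\tfrac12\|[A,B]\|_F^2.$$

Assume $n_k\ge2$ and put $m_k=\lfloor n_k/2\rfloor\ge n_k/3$. Form two independent sample covariances $\hat C_1^{(k)},\hat C_2^{(k)}$, each from $m_k$ signals. For a target error probability $\eta\in(0,1)$, put

$$\ell=K+\log\big(6(d+1)N^2/\eta\big).$$

For a candidate $A\in\mathcal A_d$ with eigenvectors $v_a$, let

$$\mathcal E_A(M)=\sum_a(v_a^\top Mv_a)\,v_av_a^\top$$

be the orthogonal projection onto the polynomials of $A$. Let $\tilde C_A^{(k)}$ be $\mathcal E_A(\hat C_1^{(k)})$ with its eigenvalues clipped to $[1,2]$. For a second candidate $B\neq A$ and a set $\mathcal T$ of $J$ processes, define

$$D_k=\tilde C_A^{(k)}-\mathcal E_B(\tilde C_A^{(k)}),\qquad Z=\sum_{k\in\mathcal T}m_k\langle D_k,\hat C_2^{(k)}\rangle,\qquad \sigma^2=\sum_{k\in\mathcal T}m_k\|D_k\|_F^2.$$

We say that *$A$ refutes $B$ on $\mathcal T$* if

$$Z>4\sigma\sqrt x+4x,\qquad\text{where } x=s(A,B)\,\ell.\tag{5}$$

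For common recovery, *accept* $B$ if there is a set $\mathcal Q$ of $K-r$ processes such that no candidate refutes $B$ on any $J$-element subset of $\mathcal Q$. Return an accepted candidate if there is one. For full recovery, apply the one-process estimator to each data set with error probability $\eta/K$. Neither procedure uses $P$.

**Theorem 3.** *For either task, if $n_k\ge2$ for all $k$ and*

$$\Gamma\ge4\cdot10^4\,d^4\,\ell,\tag{6}$$

*then the estimator is correct with probability at least $1-\eta$ on every instance of the task with joint spectrum $P$.*

*Proof.* Full recovery follows from the case $K=1$ by a union bound, since $1+\log K\le K$. We treat common recovery, using a standard inequality.

**Lemma 2** ([17, Sec. 2.4]). *If $g_l$ are independent standard Gaussian variables and $y$ is a real vector, then for $x>0$,*

$$\mathbb P\Big(\sum_ly_l(g_l^2-1)>2\|y\|_2\sqrt x+2\|y\|_\infty x\Big)\le e^{-x}.$$

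Let $S$ be the common graph, and let $\mathcal Q^*$ be a set of $K-r$ processes that live on it.

*Counting the candidates.* If $B\in\mathcal A_d$ commutes with $S$, it is a multiple of $S$, and the divisor condition gives $B=S$. Hence $s(S,B)\ge1$ for $B\ne S$.

Suppose that $s(S,B)=s$. The matrix $[S,B]$ is skew-symmetric, and its upper triangle is an integer vector of $\ell_1$ norm at most $s$. That vector is a sum of $s$ terms, each zero or a signed canonical vector. It therefore has at most $(N(N-1)+1)^s\le N^{2s}$ possible values.

If $[S,B]=[S,B']$, identifiability makes $B-B'$ a multiple of $S$. Thus $B$ is determined by $[S,B]$ and its weight on one fixed edge of $S$. Consequently,

$$\#\{B\in\mathcal A_d:s(S,B)=s\}\le(d+1)N^{2s}.\tag{7}$$

*The true graph is rarely refuted.* In any test, both terms of $D_k$ have eigenvalues in $[1,2]$, so $\|D_k\|\le1$. The matrix $(C^{(k)})^{1/2}D_k(C^{(k)})^{1/2}$ therefore has spectral norm at most $2$ and Frobenius norm at most $2\|D_k\|_F$. Conditionally on the first halves of the data, $Z$ has mean

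$$\bar Z=\sum_{k\in\mathcal T}m_k\langle D_k,C^{(k)}\rangle.$$

Lemma 2 gives, for each choice of sign,

$$\mathbb P\big(\pm(Z-\bar Z)>4\sigma\sqrt x+4x\big)\le e^{-x}.\tag{8}$$

Consider an attempt by $B$ to refute $S$ on $\mathcal T\subseteq\mathcal Q^*$. Each $D_k$ is then orthogonal to the polynomials of $S$, so $\bar Z=0$. The attempt succeeds with probability at most $e^{-s(S,B)\ell}$.

*Every other graph is refuted.* This is the content of the next claim, proved in the appendix.

**Claim 3.** *Under (6), for every $B\ne S$ and every $J$-element set $\mathcal T\subseteq\mathcal Q^*$, the graph $S$ refutes $B$ on $\mathcal T$ with probability at least $1-2e^{-s(S,B)\ell}$.*

By (7), the probability that any of these tests goes wrong is at most

$$3\cdot2^K(d+1)\sum_{s\ge1}(N^2e^{-\ell})^s\le6\cdot2^K(d+1)N^2e^{-\ell}\le\eta.$$

Suppose that none goes wrong. Then $S$ is accepted, with witness $\mathcal Q^*$. Any set $\mathcal Q$ of size $K-r$ meets $\mathcal Q^*$ in at least $K-2r=J$ indices, and on $J$ of these $S$ refutes every other candidate. Hence only $S$ is accepted. ∎

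Take $d\ge10$ fixed, $K\le\log N$, and $\eta=1/N$. This covers the range of $K$ in [1, Theorem 2] and uses the same type of confidence level. Theorems 1 and 3 then show that, for every joint spectrum and every allocation with $n_k\ge2$, a gap $\Gamma$ of order $\log N$ is necessary and sufficient. In particular, the sample sizes need not be balanced, as they are in [1].

We now optimize over the spectra. Let $n^*$ be the least total sample size for which some joint spectrum $P$, some allocation, and some estimator give error probability at most $1/N$ on every instance of the task with joint spectrum $P$.

**Theorem 4.** *Let $N\ge5$, $d\ge10$, and $K\le\log N$. There is a constant $c_d$, depending only on $d$, such that*

$$\frac{K}{2J}\,N^{2/J}\log\frac N4\ \le\ n^*\ \le\ c_d\,\kappa\,\frac KJ\,N^{2/J}\log N,$$

*where $\kappa=1$ if $J=1$ and $\kappa=(K/J)^2$ otherwise.*

*Proof.* For the lower bound, let $\mathcal T$ index the $J$ smallest sample sizes, so that $\sum_{k\in\mathcal T}n_k\le Jn/K$. Divide $[1,2]^J$ into $\nu^J<N$ equal cubes, where $\nu=\lceil N^{1/J}\rceil-1\ge N^{1/J}/2$. Two rows of $P$, restricted to $\mathcal T$, lie in the same cube. Hence

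$$\Gamma\le4\,(J/K)\,nN^{-2/J},$$

and Theorem 1 applies.

For the upper bound, use equal sample sizes. If $J=1$, the choice $P_{ak}=1+a/N$ gives $\Gamma=n/(KN^2)$.

If $J>1$, put $\delta=\frac J{14K}N^{-1/J}$. Choose rows in $[1,2]^K$ one at a time, requiring each new row to be at Euclidean distance at least $\sqrt J\delta$ from all earlier rows on every set of $J$ coordinates. A ball of this radius in $\mathbb R^J$ has volume at most $(\sqrt{2\pi e}\,\delta)^J\le(5\delta)^J$. Each row therefore excludes volume at most

$$\binom KJ(5\delta)^J\le\frac{(5e/14)^J}{N}<\frac1N.$$

Thus $N$ rows can be chosen, and $\Gamma\ge(n/K)J\delta^2=n(J/K)^3N^{-2/J}/196$.

In both cases Theorem 3 completes the proof, since $\ell=O_d(\log N)$. ∎

The two bounds match, uniformly in $K$, for full recovery and for common recovery with $r\le K/4$. This gives the table in Section I. For fixed $K$ they match for every $r<K/2$.

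For a shared graph, one process costs $N^2\log N$ signals, two cost $N\log N$, and three cost $N^{2/3}\log N$. A polylogarithmic sample size is attainable exactly when $K=\Omega(\log N/\log\log N)$. The gain comes from the diversity of the filters: if all columns of $P$ are equal, then $\Gamma\le n/(N-1)^2$, as for a single process.

Full recovery enjoys no such gain. A change confined to one graph can hide between two eigenvectors that only the other processes separate.

## V. Comparison with the convex program

The estimator of [1] minimizes

$$\sum_k\alpha_k\|S^{(k)}\|_1+\sum_{k<k'}\beta_{k,k'}\|S^{(k)}-S^{(k')}\|_1$$

over symmetric matrices with zero diagonal, subject to

$$\sum_k\|[\hat C^{(k)},S^{(k)}]\|_F^2\le\epsilon_n^2,\qquad\sum_jS^{(1)}_{j1}=1,\tag{9}$$

where $\hat C^{(k)}$ is the sample covariance of all $n_k$ signals. Theorem 2 of [1] bounds its $\ell_1$ error by $\gamma\epsilon_n$, with

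$$\gamma=\frac{4\sqrt{|\mathcal K|}\,\big(2+\sqrt{|\mathcal K|}\big)\,\sigma_{\max}(R)\,\|R^\dagger\|_{1\to1}}{\sigma_{\min}(M)}.$$

Here $M$ maps lower-triangular entries to the commutators in (9), $R$ has full column rank, and $\mathcal K$ is the support of $Rs^*$, where $s^*$ lists the true lower-triangular entries.

This bound does not yield a sample complexity. Its proof works on the event that the truth is feasible, and on that event $\sigma_{\min}(M)\le\epsilon_n/\|s^*\|_2$. Also,

$$\|s^*\|_1\le\|R^\dagger\|_{1\to1}\sqrt{|\mathcal K|}\,\sigma_{\max}(R)\|s^*\|_2.$$

Together these give $\gamma\epsilon_n\ge12\|s^*\|_1$, which is six times the error of returning zero.

A sharper analysis would not bring the program to the optimal rates at the same tolerance. For spectra in $[1,2]$, condition 5) of [1, Theorem 2] implies

$$\epsilon_n\ge cN\sqrt{K\log N/n}\tag{10}$$

for a constant $c>0$.

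**Proposition 1.** *Assume (10), $c^2\log N\ge16$, $K\le\log N$, $n_k=n/K$, and $n\le N^3$. For every instance and all $\alpha_k>0$, $\beta_{k,k'}\ge0$, with probability at least $1-384/(cN)^2$ every solution of the program satisfies*

$$\sum_k\alpha_k\|\hat S^{(k)}\|_1\le2\sum_k\alpha_k.$$

*Proof.* Let $X$ be the star centered at node $1$ with all weights $1/(N-1)$. Then $\|X\|_1=2$ and $\|X\|_F^2=2/(N-1)$. It suffices to show that $(X,\dots,X)$ is feasible.

The eigenvalues of $C^{(k)}$ differ by at most one, so

$$\sum_k\|[C^{(k)},X]\|_F^2\le\frac{2K}{N-1}\le\frac{\epsilon_n^2}4.$$

For $E_k=\hat C^{(k)}-C^{(k)}$, Gaussian moments give

$$\mathbb E\,E_k^2=\frac{\operatorname{tr}(C^{(k)})\,C^{(k)}+(C^{(k)})^2}{n_k}\preceq\frac{4(N+1)}{n_k}I.$$

Since $\|[E_k,X]\|_F\le2\|E_kX\|_F$, we get $\mathbb E\sum_k\|[E_k,X]\|_F^2\le96K^2/n$. By Markov's inequality, this sum exceeds $\epsilon_n^2/4$ with probability at most $384/(cN)^2$. Otherwise the triangle inequality gives (9). ∎

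A graph in $\mathcal A_d$ has at most one isolated node. After the normalization in (9), its $\ell_1$ norm is therefore at least $(N-1)/d$. The $\alpha$-weighted relative error of the program is thus at least $1-2d/(N-1)$ whenever $n\le N^3$. This includes the instances that Theorem 3 solves with order $N^{2/K}\log N$ signals. The proposition concerns the tolerance in the analysis of [1], not the smallest feasible tolerance used in its social-network experiment.

## VI. Conclusions

For identifiable graphs with bounded integer row sums, joint inference from matrix polynomials is governed by the joint eigengap (2). Its best possible value gives the sample complexity $N^{2/K}\log N$ for a shared graph. Each exceptional graph cancels two processes in the exponent, and exact recovery of every graph is no easier jointly than separately.

Several questions remain. Our estimator enumerates candidates, and we do not know whether a polynomial-time method attains the same rates. The upper bound uses integer weights, so we have not shown that Theorem 2 is tight for real weights. The logarithm in the lower bound of Theorem 4 comes from the confidence level $1/N$; at constant confidence our bounds differ by that factor. Finally, the lower bounds use unrestricted polynomials, as the model of [1] permits. Prior knowledge that the filters are monotone or of low order may reduce the sample complexity.

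## Appendix: Proofs of Claims 1, 2, and 3

We first record a lemma on tridiagonal matrices. It is a variant of the identifiability of the kite in [3].

**Lemma 3.** *Let $T$ be an $m\times m$ symmetric tridiagonal matrix, $m\ge2$, with all $T_{k,k+1}\ne0$. Suppose that its diagonal vanishes except for $T_{mm}\ne0$. If $X$ commutes with $T$ and $X_{kk}=0$ for all $k<m$, then $X$ is a multiple of $T$.*

*Proof.* The eigenvalues $\lambda_a$ of $T$ are distinct, and its unit eigenvectors satisfy $y_a(1)\ne0$. The three-term recurrence gives $y_a(k)=y_a(1)\pi_{k-1}(\lambda_a)$, where the polynomial $\pi_l$ has degree $l$ and the parity of $l$.

Write $X=\sum_ax_ay_ay_a^\top$. The squares $\pi_0^2,\dots,\pi_{m-2}^2$ span the even polynomials of degree at most $2m-4$. The diagonal conditions are therefore equivalent to

$$\sum_ax_a\,y_a(1)^2\lambda_a^{2l}=0,\qquad l=0,\dots,m-2.\tag{11}$$

Let $\phi_k$ be the characteristic polynomial of the leading $k\times k$ block of $T$ with its diagonal set to zero. It has the parity of $k$, and $\det(zI-T)=\phi_m(z)-T_{mm}\phi_{m-1}(z)$. If both $\lambda$ and $-\lambda$ were eigenvalues, then $\phi_m(\lambda)=\phi_{m-1}(\lambda)=0$. The recurrence would then give $\phi_0(\lambda)=0$, although $\phi_0=1$.

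The numbers $\lambda_a^2$ are thus distinct, and (11) is a Vandermonde system of rank $m-1$. Its solution space is one-dimensional and contains the solution $X=T$. ∎

### A. Proof of Claim 1

The largest row sum of $A$ is $10$, and some weight equals one. Define the orthonormal vectors

$$f=\frac{e_p+2e_q}{\sqrt5},\qquad f'=\frac{e_i+e_j}{\sqrt2},\qquad w=\frac{2e_p-e_q}{\sqrt5},\qquad u=\frac{e_i-e_j}{\sqrt2}.$$

From (3),

$$Af=\sqrt5\,e_h+2\sqrt{10}\,f',\qquad Af'=2\sqrt{10}\,f+f',$$

$$Aw=\sqrt{10}\,u,\qquad Au=\sqrt{10}\,w-u.$$

Hence $A$ splits into a block $T$ in the basis $(e_1,\dots,e_h,f,f')$ and a block $T'$ in the basis $(w,u)$. Both have the form in Lemma 3, with last diagonal entries $1$ and $-1$. In particular, $u$ lies in the span of two eigenvectors.

*Distinct eigenvalues.* Each block has distinct eigenvalues, so we must show that they share none. The characteristic polynomial of $T'$ is $z^2+z-10$. It is irreducible over $\mathbb Q$ and has a root $\mu\in(2,3)$.

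Let $\chi_k$ be the leading principal minors of $\mu I-T$. Then $\chi_0=1$, $\chi_1=\mu$, and $\chi_{k+1}=\mu\chi_k-\chi_{k-1}$ for $1\le k<h$. Since $\mu>2$, these numbers are positive and increasing. Therefore

$$\chi_{h+1}=\mu\chi_h-5\chi_{h-1}<3\chi_h,\qquad\chi_{h+2}=(\mu-1)\chi_{h+1}-40\chi_h<0.$$

So $\mu$ is not an eigenvalue of $T$. The same recurrences show that $\det(zI-T)$ has integer coefficients, so the conjugate of $\mu$ is not an eigenvalue either.

*Identifiability.* Let $X$ be symmetric with zero diagonal and commute with $A$. Then $X$ is a polynomial of $A$ and preserves both blocks. It follows that

$$0=5X_{pp}=f^\top Xf+4\,w^\top Xw,\qquad0=5X_{qq}=4\,f^\top Xf+w^\top Xw.$$

Thus $f^\top Xf=w^\top Xw=0$. By Lemma 3, the blocks of $X$ are $\alpha T$ and $\alpha'T'$ for some scalars $\alpha,\alpha'$. Finally, $0=X_{ii}=(\alpha-\alpha')/2$, so $X=\alpha A$. ∎

### B. Proof of Claim 2

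The *kite* on $N$ nodes is the path $1,\dots,N$ together with the edge $\{N-2,N\}$. We use the following result [3, Propositions 3 and 4]: if an edge set contains a spanning kite, then the identifiable matrices are open and dense among the symmetric matrices supported on that edge set.

Our graph has a spanning path. It runs through the extra nodes to $o_0$ and then through $p_g,q_g,j_g,i_g,o_g$ for $g=1,\dots,m$. The edge $j_mo_m$ completes a spanning kite. Matrices with distinct eigenvalues are also open and dense on this support, because the discriminant of the characteristic polynomial does not vanish at the adjacency matrix of the spanning path.

Give the edges $p_gi_g$ and $q_gj_g$ weight $z_g$, give all other edges weight one, and call the result $S_z$. With $u_g'=(e_{p_g}-e_{q_g})/\sqrt2$, we have

$$S_zu_g=z_gu_g'-u_g,\qquad S_zu_g'=z_gu_g-u_g'.$$

Thus $(u_g\pm u'_g)/\sqrt2$ are eigenvectors, with eigenvalues $-1\pm z_g$.

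We show that these $2m$ eigenvalues are all simple for some $z\in(1,2)^m$. If $\chi_z$ is the characteristic polynomial of $S_z$, it suffices that the polynomial

$$z\mapsto\prod_g\chi_z'(-1+z_g)\,\chi_z'(-1-z_g)$$

is not identically zero. Take $z_g=gt$ and write $S_z=tD+S_0$. The eigenvalue $\pm g$ of $D$ has a two-dimensional eigenspace, with basis $(e_{p_g}\pm e_{i_g})/\sqrt2$ and $(e_{q_g}\pm e_{j_g})/\sqrt2$. In this basis $S_0$ compresses to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By first-order perturbation theory, as $t\to\infty$ the two corresponding eigenvalues of $S_z$ are $\pm gt+1+o(1)$ and $\pm gt-1+o(1)$. All other eigenvalues are at distance of order $t$ from these. Hence $-1\pm gt$ is simple for large $t$, as needed.

Fix a suitable $z\in(1,2)^m$. Arbitrarily close to $S_z$, on the same support, there are identifiable matrices with distinct eigenvalues. The spectral projector of a simple eigenvalue is continuous, so any sufficiently close one satisfies the claim. ∎

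### C. Proof of Claim 3

Let $v_a$ and $v'_b$ be the eigenvectors of $S$ and $B$. The matrix $O_{ab}=(v_a^\top v_b')^2$ is doubly stochastic. Put

$$W=OO^\top,\qquad L=I-W,\qquad t=\operatorname{tr}L=\sum_{a\ne a'}W_{aa'}.$$

Then $L$ is a graph Laplacian with $0\le L_{aa}\le1$, and

$$y^\top Ly=\tfrac12\sum_{a\ne a'}W_{aa'}(y_a-y_{a'})^2\le2\sum_aL_{aa}y_a^2.\tag{12}$$

For $F(y)=\sum_ay_av_av_a^\top$, we have $\mathcal E_B(F(y))=\sum_b(O^\top y)_b\,v'_bv_b'^\top$. Therefore

$$\big\langle F(y)-\mathcal E_B(F(y)),\,F(y')\big\rangle=y^\top Ly',\qquad\|F(y)-\mathcal E_B(F(y))\|_F^2=y^\top Ly.\tag{13}$$

On matrices with columns $y_k$, $k\in\mathcal T$, define the semi-inner product

$$\langle y,y'\rangle_*=\sum_{k\in\mathcal T}m_k\,y_k^\top Ly'_k.$$

Let $\tilde P_{ak}$ be $v_a^\top\hat C_1^{(k)}v_a$ clipped to $[1,2]$. By (13), the attempt by $S$ to refute $B$ has

$$\bar Z=\langle\tilde P,P\rangle_*,\qquad\sigma=\|\tilde P\|_*.$$

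We now show that the signal, the threshold, and the error from estimating $P$ are all controlled by the same number $t$.

*Signal.* Put $\rho=\|P\|_*$. By (2), (6), (12), and $m_k\ge n_k/3$,

$$\rho^2\ge\Gamma t/6\ge6400\,d^4t\ell.\tag{14}$$

*Threshold.* Both $S$ and $B$ have spectral norm at most $d$, and $\mathcal E_B(S)$ commutes with $B$. Let $\lambda$ be the vector of eigenvalues of $S$. By (12) and (13),

$$2s(S,B)=\|[S-\mathcal E_B(S),B]\|_F^2\le4d^2\,\lambda^\top L\lambda\le8d^4t.$$

In particular $t>0$, and

$$x=s(S,B)\,\ell\le4d^4t\ell\le\rho^2/1600.\tag{15}$$

*Estimation error.* Put $\xi=\tilde P-P$. Since $\mathcal T\subseteq\mathcal Q^*$, the covariances are diagonal in the basis $v_a$, so the entries $\xi_{ak}$ are independent. Clipping cannot increase the error, and it ensures $|\xi_{ak}|\le1$. By Lemma 2, with probability at least $1-2e^{-y}$,

$$|\xi_{ak}|\le\min\Big\{1,\ 4\sqrt{y/m_k}+4y/m_k\Big\}\le8\sqrt{y/m_k}.$$

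Thus $Y_{ak}=m_k\xi_{ak}^2/64$ satisfies $\mathbb P(Y_{ak}>y)\le2e^{-y}$ for all $y>0$. Integration gives $\mathbb Ee^{Y_{ak}/2}\le3$. By Jensen's inequality and independence,

$$\mathbb E\exp\Big(\tfrac12\sum_{k\in\mathcal T}\sum_aL_{aa}Y_{ak}\Big)\le\prod_{k\in\mathcal T}\prod_a3^{L_{aa}}\le3^{Kt}.$$

Now apply Markov's inequality, then (12), (14), (15), and $K\le\ell$. With probability at least $1-e^{-x}$,

$$\|\xi\|_*^2\le128\sum_{k,a}L_{aa}Y_{ak}\le256\,(Kt\log3+x)\le1536\,d^4t\ell\le\rho^2/4.$$

*Conclusion.* On this event, the Cauchy–Schwarz and triangle inequalities give $\bar Z\ge\rho^2/2$ and $\sigma\le3\rho/2$. By (15),

$$4\sigma\sqrt x+4x\le\Big(\frac3{20}+\frac1{400}\Big)\rho^2<\frac{\rho^2}4.$$

By (8), outside a further event of probability at most $e^{-x}$ we have $Z>\rho^2/2-\rho^2/4=\rho^2/4$. Hence (5) holds with probability at least $1-2e^{-x}$. ∎
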